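Claude

*Autonomous unpublished manuscript*

UDC: 519.658.4

# Global Minimization of an ε-Lipschitz Function on a Compact Interval with an Asymptotically Minimal Worst-Case Total Error

A function continuous on a compact interval satisfies Vanderbei's ε-Lipschitz condition for every ε > 0. Zabotin and Chernyshevskij used this fact to extend Strongin's algorithm. They proved that the limit points of its trials are ε-optimal if the working constant eventually reaches twice the minimal ε-constant $l(\varepsilon)$. That theorem gives no estimate for a finite run. We construct a different algorithm, for which a working constant $L\ge l(\varepsilon)$ is enough. Under this condition its limit points are ε-optimal, and on the unit interval the errors of its first $n$ trials add up to at most $n\varepsilon+(\frac12+o(1))L\ln n/\ln\ln n$, uniformly in the function. Repeated trials are allowed and counted. We prove that in the worst case no algorithm, even a randomized one, improves either term or the coefficient 1/2. We also give a variant with no condition on the constant. Its mean error tends to zero for every continuous function, and none of its worst-case exponents on the Hölder classes can be lowered without raising another.

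Keywords: ε-Lipschitz functions, function minimization, Strongin's algorithm, cumulative regret, lower bounds

## Introduction

Guarantees in global minimization usually rest on a Lipschitz condition. The classical methods are those of [Piyavskij, 1972], [Shubert, 1972], [Yevtushenko, 1971] and [Strongin, 1978]. The last of them estimates the constant during the search.

R. J. Vanderbei [Vanderbei, 1999] showed that, for a function $f$ continuous on a compact interval and any $\varepsilon>0$, there is a number $L$ such that

$$|f(x)-f(y)|\le L|x-y|+\varepsilon\quad\text{for all }x,y.\tag{1}$$

We write $l(\varepsilon)$ for the least such $L\ge0$, and $f_*$ for the minimum of $f$. The interval is $[0,1]$ throughout. For $[a,b]$, replace $L$ by $L(b-a)$.

V. I. Zabotin and P. A. Chernyshevskij [Zabotin, Chernyshevskij, 2019] built on (1) an extension of Strongin's method, called Algorithm A. Their main theorem (Proposal 2) assumes that the working constant is at least $2l(\varepsilon)$ from some iteration on. It concludes that $f(v_*)-f_*\le\varepsilon$ at every limit point $v_*$ of the trial sequence $\{x_k\}$.

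Equivalently, $(f(x_k)-f_*-\varepsilon)_+\to0$, where $t_+=\max\{t,0\}$. The theorem thus concerns all trials, and not just the best one. Its counterpart for a finite run is an estimate of

$$E_n=\sum_{k=1}^n\bigl(f(x_k)-f_*-\varepsilon\bigr)_+,\qquad G_n=\sum_{k=1}^n\bigl(f(x_k)-f_*\bigr)\le n\varepsilon+E_n.$$

The total error $G_n$, also called cumulative regret, is the relevant loss when each trial is an actual operation of a system. As usual for this criterion, a trial may repeat an earlier point.

Total errors of the Piyavskii–Shubert method with a known constant are studied in [Gokcesu, Gokcesu, 2024], where the bound $O(L\ln n)$ is obtained for Lipschitz functions, and more recently in [Ozaki, Liu, 2026]. For one-sided Lipschitz functions the optimal order is $\ln\ln n$ [Kleinberg, Leighton, 2003; Dütting et al., 2023]. Bounded perturbations, which are closely related to (1), are treated in [Bouttier et al., 2020] for the error of the recommended point. Under (1), subdividing level by level as in [Munos, 2011] costs $O(L)$ per level and leads to $E_n=O(L\ln n)$. We know of no better upper bound, and of no growing lower bound, for $E_n$ on this class.

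In this paper we show that the optimal worst-case value of $E_n$ is

$$\Bigl(\frac12+o(1)\Bigr)L\,\frac{\ln n}{\ln\ln n}.$$

The algorithm attaining it keeps the conclusion about limit points, with $l(\varepsilon)$ in place of $2l(\varepsilon)$ (Propositions 1–3). A change of algorithm is necessary, because for Algorithm A the worst-case $E_n$ grows linearly (Example 1). Proposition 4 describes what is attainable when nothing is assumed about the constant.

Our construction uses the saw-tooth function of Piyavskii, Shubert and Vanderbei, left-to-right passes in the manner of Yevtushenko, and F. Riesz's rising sun lemma. The new feature is that the dense and sparse parts of the remaining search region are refined in a particular order and at different rates. Proposition 4 is a noiseless analogue of results in [Locatelli, Carpentier, 2018; Hadiji, 2019], and its lower bound follows their idea of hiding a deeper minimum.

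## Description of the algorithm and proof of its optimality

Let $|X|$ denote Lebesgue measure. At any moment of the search, put

$$M=\min_i f(x_i),\qquad F(x)=\max_i\bigl(f(x_i)-L|x-x_i|\bigr),$$

where $i$ runs over the trials already made. As the search proceeds, $M$ does not increase and $F$ does not decrease.

A *pass over a closed set $X$ with step $h>0$* is the following procedure. While the set $\{x\in X:F(x)\le M-Lh\}$ is nonempty, make a trial at its leftmost point and update $M$ and $F$.

**Algorithm B.**

In:

1) a function $f$ continuous on $[0,1]$ and a working constant $L>0$;
2) powers of two $2\le q_1\le q_2\le\dots$

Out: a sequence of trials $x_1,x_2,\dots$

*Step 0.* Make a trial at $x_1=0$. Put $\delta_0=1$ and $s=1$.

*Step 1.* Begin round $s$. Put $\delta_s=\delta_{s-1}/q_s^2$ and

$$U_s=\{x\in[0,1]:F(x)\le M\},\qquad \psi_s(x)=|U_s\cap[0,x]|-x/q_s,$$

$$D_s=\{x\in[0,1]:\psi_s(t)\ge\psi_s(x)\text{ for all }t\in[x,1]\}.$$

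Let $V_s$ be the closure of $[0,1]\setminus D_s$.

*Step 2.* Make a pass over $D_s$ with step $q_s\delta_s$.

*Step 3.* Make a pass over $V_s$ with step $\delta_s$.

*Step 4.* Make a pass over $D_s$ with step $\delta_s$.

*Step 5.* While the total number of trials is less than $\lfloor 1/(s^2\delta_s)\rfloor$, repeat the best trial. Then increase $s$ by one and go to Step 1.

REMARK 1. The algorithm does not use ε. The sets $U_s,D_s,V_s$ are finite unions of closed intervals, with $U_{s+1}\subset U_s$ and $1\in D_s$. Step 5 requires no new function values and does not affect the other steps.

We call the trials of Steps 2–4 *search trials*. Let $h_k$ be the step of the pass containing search trial $k$, and let $M_k$ be the value of $M$ after trial $k$. By the definition of a pass, for every search trial $k$ and every $j<k$,

$$L|x_k-x_j|\ge f(x_j)-M_{k-1}+Lh_k\ge f(x_j)-M_j+Lh_k.\tag{2}$$

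Within a pass the admissible set shrinks, so the trials move to the right. By (2), every pass is finite. The whole sequence is infinite because $s^2\delta_s\to0$.

**Proposition 1.** *Let $f$ be continuous and let $L>0$ be arbitrary. Then every limit point $v_*$ of the trials of Algorithm B satisfies $f(v_*)=\inf_k f(x_k)$.*

*Proof.* Fix $\eta>0$. Trials with $f(x_k)-M_k\ge\eta$ are search trials. By (2) they are at least $\eta/L$ apart, so there are finitely many of them. Hence $f(x_k)-M_k\to0$, and continuity gives the assertion. □

The corresponding statement for Algorithm A (Proposal 1 of the 2019 paper) holds up to ε/4.

**Proposition 2.** *Let $f$ be continuous, $\varepsilon>0$ and $L\ge l(\varepsilon)$. Then every limit point $v_*$ of the trials of Algorithm B satisfies $f(v_*)-f_*\le\varepsilon$. If trial $n$ is made no later than in round $S$, then*

$$E_n\le L\,(S_\varepsilon+80q_S),\qquad S_\varepsilon=\#\{1\le s\le S:L\delta_s<\varepsilon\}.\tag{3}$$

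*In particular, let $q_s$ be the largest power of two not exceeding $\max\{2,s/\ln(s+2)\}$. Then for all $n$*

$$E_n\le L\Lambda(n),\qquad \Lambda(n)\sim\frac{\ln n}{2\ln\ln n},\tag{4}$$

*where the nondecreasing function $\Lambda$ does not depend on $f$, $\varepsilon$ or $L$.*

*Proof.* Dividing $f$ and ε by $L$, we may assume that $L=1$. Put $c=f_*+\varepsilon$ and let $x_*$ be a minimizer. By (1), $f(x)\le c+|x-x_*|$, so $F(x_*)\le c$ at all times.

We have $F\ge M-\delta_{s-1}$ on $[0,1]$ at the start of round $s$. Likewise, $F\ge M-q_s\delta_s$ after Step 3, and $F\ge M-\delta_s$ after Step 4. Evaluating at $x_*$ gives

$$M-c\le\begin{cases}\delta_{s-1}&\text{throughout round }s,\\ q_s\delta_s&\text{after its Step 3},\\ \delta_s&\text{after its Step 4}.\end{cases}\tag{5}$$

Together with Proposition 1, this proves the assertion about limit points.

To prove (3), write

$$e_k=(f(x_k)-c)_+,\qquad d_k=(M_k-c)_+,\qquad r_k=e_k-d_k.$$

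Then $e_k\le1$, the sequence $d_k$ is nonincreasing, and $0\le r_k\le f(x_k)-M_k$. Until the final summation, all sums are over search trials of the first $S$ rounds.

*1. Properties of the sets.* Since $F$ is 1-Lipschitz, every search trial of round $s$ satisfies

$$[x_k-h_k,x_k+h_k]\cap[0,1]\subset U_s.\tag{6}$$

Let $u<v$ be the endpoints of a component of $[0,1]\setminus D_s$, so that $v\in D_s$. For $x$ in this component, the minimum of $\psi_s$ on $[x,1]$ is attained at a point of $D_s$, and therefore equals $\psi_s(v)$. Letting $x\to u$ gives $\psi_s(v)\le\psi_s(u)$. Summing over the components, we obtain

$$|U_s\cap V_s|\le1/q_s.\tag{7}$$

Next, every trial of Step 3 satisfies

$$[x_k,x_k+\delta_s]\subset U_s\cap V_s.\tag{8}$$

Indeed, there are points $x\notin D_s$ arbitrarily close to $x_k$. For such a point choose $t\in(x,1]$ with $\psi_s(t)<\psi_s(x)$. The function $\psi_s$ increases on the interval (6). Hence $t>x_k+\delta_s$, and no point of $[x,x_k+\delta_s]$ belongs to $D_s$. Letting $x\to x_k$ proves (8).

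*2. An overlap estimate.* For search trials with $d_k>0$, put

$$\sigma_k=\min\{h_k,d_k\},\qquad I_k=[x_k,x_k+\sigma_k/2].$$

We claim that no point belongs to more than four of these intervals.

Let $I_j$ be the first interval containing a given point, and let $I_k$ be any later one containing it. By (2),

$$d_j-d_{k-1}+h_k\le|x_k-x_j|\le d_j/2.$$

Thus $h_k\le d_j/2$ and $d_{k-1}>d_j/2$. Suppose that the second interval containing the point arises in round $s$. The first inequality gives $\delta_s\le d_j/2$. By (5), the second inequality then fails in all later rounds. Round $s$ has three passes, and the intervals of one pass are disjoint. This proves the claim.

Since $h_k\le1/2$, all the intervals lie in $[0,5/4]$. Consequently,

$$\sum\sigma_k\le10.\tag{9}$$

*3. The sum of the $d_k$.* Call a search trial of round $s$ *exceptional* if $d_k>2q_sh_k$. By (9), the other trials contribute at most $20q_S$. By (5), an exceptional trial belongs to Step 3 and satisfies $d_k\le q_s^2\sigma_k$.

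Fix a value $q$. Let $s$ be the first round with $q_s=q$ that contains an exceptional trial, if there is one. At the end of its Step 2 we have $M>c+2q\delta_s$, and therefore $F>c+q\delta_s$ on $D_s$. At the end of the round $M\le c+\delta_s$. Hence

$$U_{s+1}\subset U_s\setminus D_s\subset U_s\cap V_s,\qquad 1\notin U_{s+1}.$$

By (6), the intervals $I_k$ of all later rounds lie in $U_s\cap V_s$. By (8), so do those of Step 3 in round $s$. The overlap estimate and (7) show that the corresponding $\sigma_k$ add up to at most $8/q$.

Thus the exceptional trials of all rounds with this value of $q$ contribute at most $8q$. Summing over powers of two gives

$$\sum d_k\le20q_S+16q_S=36q_S.\tag{10}$$

*4. The sum of the $r_k$.* First consider trials with $x_k+r_k>1$. By (2), all search trials after such a trial lie to the left of $x_k-r_k$. So these $r_k$, except the last one, add up to at most 1. The last one is also at most 1.

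For the remaining trials, the intervals $(x_k,x_k+r_k)$ lie in $[0,1]$ and are disjoint within each pass. Each Step 3 therefore contributes at most 1. We use this bound for the $S_\varepsilon$ rounds with $\delta_s<\varepsilon$.

In Steps 2 and 4 we have $x_k\in D_s$, whence

$$r_k\le q_s\,|U_s\cap(x_k,x_k+r_k)|.$$

After trial $k$ we have $F>M$ on $(x_k,x_k+r_k)$, so this interval misses $U_{s+1}$. Each of these two passes thus contributes at most $q_s(|U_s|-|U_{s+1}|)$. Their total over all rounds is at most $2q_S$.

It remains to treat Step 3 in the rounds with $\delta_s\ge\varepsilon$. We divide these trials into three groups.

- Trials with $r_k<d_k$ contribute at most $36q_S$, by (10).
- Trials with $e_k\le2\varepsilon$ contribute at most 2. Indeed, by (7) and (8), Step 3 of round $s$ contains at most $1/(2\delta_s)$ trials, and $\sum_{\delta_s\ge\varepsilon}\delta_s^{-1}\le4/(3\varepsilon)$.
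- For any two of the other trials, $j<k$, (2) gives $e_j\le2r_j\le2|x_k-x_j|$. Then (1) gives $e_k\le3|x_k-x_j|+e_k/2$. Hence $e_j+e_k\le8|x_k-x_j|$. The open intervals with centres $x_k$ and radii $e_k/8$ are therefore disjoint. They lie in $[-1/8,9/8]$, so this group contributes at most 5.

*5. Summation.* The first trial contributes at most 1 to $E_n$. By (5), the repetitions contribute at most $\sum s^{-2}<2$. Adding all the estimates gives $E_n\le S_\varepsilon+74q_S+12$, which implies (3).

For the stated choice of $q_s$ we have $q_s=o(s)$ and $\ln(1/(s^2\delta_s))\sim2s\ln s$. Let $S(n)$ be the least $s\ge1$ with $s^2\delta_s\le1/n$. Then $S(n)\sim\ln n/(2\ln\ln n)$. By Step 5, trial $n$ is made no later than in round $S(n)$. So (4) holds with $\Lambda(n)=S(n)+80q_{S(n)}$. □

REMARK 2. The constant can be estimated during the search, as in Algorithm A. Choose $\nu>0$ and $\mu\ge1$, and start with $L=\nu$. After each trial compute

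$$l_k(\varepsilon)=\max_{i,j\le k,\ x_i\ne x_j}\frac{|f(x_i)-f(x_j)|-\varepsilon}{|x_i-x_j|}.$$

Whenever $\mu l_k(\varepsilon)>L$, double $L$ until this fails and restart Algorithm B. Since $l_k(\varepsilon)\le l(\varepsilon)$, the constant stabilizes at some $L_\infty\le\max\{\nu,2\mu l(\varepsilon)\}$.

Suppose that $L_\infty\ge l(\varepsilon)$, and let $k_0$ be the number of trials made with $L<l(\varepsilon)$. Then all limit points are ε-optimal. Summing (4) over the restarts gives

$$\sum_{k=k_0+1}^{k_0+n}\bigl(f(x_k)-f_*-\varepsilon\bigr)_+\le2L_\infty\Lambda(n).$$

We now show that (4) cannot be improved. Let $W_n(\varepsilon,L)$ be the infimum, over all randomized algorithms, of the supremum of $\mathsf E\,G_n$ over continuous functions satisfying (1). The algorithms may know $n$, ε and $L$. Each trial is a measurable function of the earlier observations and a random seed.

**Proposition 3.** *Let $\varepsilon,L>0$ and $T=n\min\{1,\varepsilon/L\}$. As $T\to\infty$, uniformly in $n$, $\varepsilon$ and $L$,*

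$$W_n(\varepsilon,L)=n\varepsilon+\Bigl(\frac12+o(1)\Bigr)L\,\frac{\ln T}{\ln\ln T}.\tag{11}$$

*The upper bound is attained by a deterministic algorithm.*

*Proof.* For the upper bound we use the following variant, denoted $B(n,L,q)$. Take all $q_s=q$ and omit Step 5. After the first round $S$ with $\delta_S\le1/n$, only repeat the best trial. Stop after $n$ trials.

The repetitions contribute at most $L$ to $E_n$, so (3) remains valid. The rounds counted in $S_\varepsilon$ satisfy $q^{-2}/n\le\delta_s<\min\{1,\varepsilon/L\}$. Therefore

$$G_n\le n\varepsilon+L\Bigl(\frac{(\ln T)_+}{2\ln q}+2+80q\Bigr).\tag{12}$$

It remains to take $q$ within a factor of two of $\ln T/(\ln\ln T)^2$.

For the lower bound assume that $L=1$. Suppose that an algorithm has $\mathsf E\,G_n\le n\varepsilon+Q$ on the whole class.

*1. Auxiliary functions.* Take a segment $C=[y-\beta,y+\beta]\subset[0,1]$, where $\beta\ge0$. Take also finitely many disjoint open intervals $P$, called plateaus, with heights $0<H_P\le\varepsilon$ such that

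$$\operatorname{dist}(P,C)>H_P.\tag{13}$$

Put $\varphi(x)=\sum_P H_P\mathbf 1_P(x)-(\beta-|x-y|)_+$. We claim that the run of the algorithm on $\varphi$ satisfies

$$\mathsf E\sum_{k=1}^n\bigl(\varphi(x_k)+\beta\bigr)\le Q.\tag{14}$$

Consider

$$\bar\varphi(x)=\max_P\bigl(H_P-\operatorname{dist}(x,P)\bigr)_+-(\beta-|x-y|)_+.$$

By (13) the two terms have disjoint supports. Hence $\bar\varphi$ is 1-Lipschitz and equals $\varphi$ near $y$. Choose $y'$ near $y$ that is tried with probability zero in the run on $\varphi$. This excludes only countably many points.

Define a continuous function $f_m$ from $\varphi$ by replacing each $H_P\mathbf 1_P$ with $\min\{H_P,m\operatorname{dist}(x,\mathbb R\setminus P)\}$ and subtracting $\varepsilon(1-m|x-y'|)_+$. For large $m$ we have $0\le\bar\varphi-f_m\le\varepsilon$, so $f_m$ satisfies (1). Also $\min f_m\le\varphi(y')-\varepsilon$.

For each $x\ne y'$ we have $f_m(x)=\varphi(x)$ when $m$ is large. Thus, for almost every seed, the runs on $f_m$ and $\varphi$ coincide for large $m$. Fatou's lemma gives $\mathsf E\sum_k(\varphi(x_k)-\varphi(y'))\le Q$. Letting $y'\to y$ proves (14).

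*2. A system of zones.* Fix an integer $K\ge50$. Let $S$ be the largest integer with $(K^4S^2)^S\le T$, so that $S\sim\ln T/(2\ln\ln T)$. We shall prove

$$Q\ge(1-45/K)S.\tag{15}$$

As $K$ is arbitrary, this yields the lower bound in (11). We may assume that $Q\le S$.

For $i=1,\dots,S$ put

$$R_i=\frac{K^{i-S-1}}{\lceil1/\varepsilon\rceil},\qquad w_i=\frac{R_i}{KS},\qquad H_i=R_i-2w_i.$$

The candidates of level $i$ are the segments $[p,p+w_i]$ with $p\in R_i\mathbb Z\cap(0,1)$. Proceeding from $i=S$ downwards, call a candidate a *zone* if its distance from every zone of higher level exceeds $H_i$. A zone of level $i$ is also farther than $H_i$ from the other zones of its level and from the point 0.

There are $1/R_i-1$ candidates of level $i$. Each zone of level $j>i$ excludes at most $3+w_j/R_i$ of them, and there are at most $1/R_j$ such zones. So the number $N_i$ of zones of level $i$ satisfies

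$$1\ge R_iN_i\ge1-R_i-\sum_{j>i}\Bigl(\frac{3R_i}{R_j}+\frac1{KS}\Bigr)\ge1-\frac6K.\tag{16}$$

Divide each zone of level $i$ into $m_i=(K^4S^2)^{i-1}$ equal open cells, and put

$$\beta_i=\frac{w_i}{2m_i},\qquad n_i=\frac{KS}{\beta_i}=2K^2S^2\,\frac{m_i}{R_i}.$$

The $n_i$ are integers, and $n_i\le n_S=\frac2K(K^4S^2)^S\lceil1/\varepsilon\rceil\le n$. The numbers $m_i/R_i$ form a geometric progression with ratio $K^3S^2$. Hence

$$\sum_{j>i}\frac{n_iR_j}{m_j}\le\frac{2K^2S^2}{K^3S^2-1}\le\frac3K.\tag{17}$$

In each zone choose one cell, uniformly and independently, and make it a plateau of height $H_i$, where $i$ is the level of the zone. Let $\varphi$ vanish elsewhere. Condition (13) holds with $y=0$ and $\beta=0$. Run the algorithm on $\varphi$, and say that a zone is *hit* when a trial falls in its plateau. Probabilities below include the choice of the cells.

*3. High zones are rarely hit early.* The expected number of zones of level $j$ hit in the first $t$ trials is at most $4t/m_j$. Indeed, consider a zone not yet hit in which fewer than $m_j/2$ cells have been tried. Its plateau is conditionally uniform over the untried cells, so the next trial there hits with probability at most $2/m_j$. On the other hand, at most $2t/m_j$ zones can have $m_j/2$ or more cells tried.

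Say that a zone of level $j$ *shields* a zone of level $i<j$ if their distance is at most $H_j$. It shields at most $3R_j/R_i$ zones of level $i$. By (17), the expected number of zones of level $i$ shielded by a zone hit in the first $n_i$ trials is at most

$$\sum_{j>i}\frac{3R_j}{R_i}\cdot\frac{4n_i}{m_j}\le\frac{36}{KR_i}.\tag{18}$$

*4. Most zones must be hit.* Let $Z$ be a zone of level $i$. Let $A_Z$ be the event that neither $Z$ nor any zone shielding it is hit in the first $n_i$ trials.

Modify $\varphi$ by deleting the plateaus of $Z$ and of its shielding zones. On the chosen cell of $Z$, with centre $y$, insert the well $-(\beta_i-|x-y|)_+$. All remaining plateaus satisfy (13), so (14) applies with $\beta=\beta_i$.

Run the algorithm on both functions with the same seed. On $A_Z$ the first $n_i$ trials coincide and have nonnegative values. Every term of (14) is nonnegative, so

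$$n_i\beta_i\,\mathsf P(A_Z)\le Q\le S,$$

that is, $\mathsf P(A_Z)\le1/K$.

Combining this with (16) and (18), we find that the expected number of hit zones of level $i$ is at least $(1-43/K)/R_i$. Finally, (14) for the unmodified function gives

$$Q\ge\sum_{i=1}^S\frac{H_i}{R_i}\Bigl(1-\frac{43}K\Bigr)\ge\Bigl(1-\frac{45}K\Bigr)S,$$

which is (15). □

We now drop every assumption on the constant. Fix $\gamma\in(0,1)$. Algorithm C runs $B(2^j,2^{\gamma j},2)$ afresh for $j=0,1,2,\dots$ in turn. Put

$$\varepsilon_f(L)=\max_{x,y}\bigl(|f(x)-f(y)|-L|x-y|\bigr).$$

By (1), $\varepsilon_f(L)\to0$ as $L\to\infty$. For $0<\alpha\le1$, let $\mathcal H_\alpha$ be the class of functions with $|f(x)-f(y)|\le|x-y|^\alpha$. Define

$$\theta_\gamma(\alpha)=\max\Bigl\{\gamma,\,1-\frac{\gamma\alpha}{1-\alpha}\Bigr\}\quad(\alpha<1),\qquad\theta_\gamma(1)=\gamma.$$

**Proposition 4.** *For every continuous $f$, Algorithm C satisfies*

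$$G_n\le\sum_{0\le j\le\log_2n}\bigl(2^{j+1}\varepsilon_f(2^{\gamma j})+162\cdot2^{\gamma j}\bigr).\tag{19}$$

*Hence $G_n/n\to0$, and $G_n=O(n^{\theta_\gamma(\alpha)})$ uniformly on each $\mathcal H_\alpha$.*

*Conversely, suppose that a randomized algorithm has $\mathsf E\,G_n=O(n^{\theta(\alpha)})$ uniformly on each $\mathcal H_\alpha$, where $0\le\theta\le\theta_\gamma$ on $(0,1]$. Then $\theta=\theta_\gamma$.*

*Proof.* The algorithm $B(N,L,2)$ does not use ε, so (12) applies to it with every $\varepsilon>\varepsilon_f(L)$. Since $L(\ln T)_+\le LT\le N\varepsilon$, its total error is at most $2N\varepsilon_f(L)+162L$. Summation gives (19), and hence $G_n/n\to0$.

On $\mathcal H_\alpha$ with $\alpha<1$ we have $\varepsilon_f(L)\le L^{-\alpha/(1-\alpha)}$. On $\mathcal H_1$ we have $\varepsilon_f(L)=0$ for $L\ge1$. The stated orders follow.

For the converse, suppose that $\mathsf E\,G_n\le g$ on $\mathcal H_1$, where $g\ge1$. Fix $\alpha<1$, define $t$ by $2t=(24g)^{-\alpha/(1-\alpha)}$, and run the algorithm on $f_0(x)=\min\{x,t\}$. The expected number of trials in $[1/2,1]$ is at most $g/t$. Divide this segment into $m=\lceil2g/t\rceil\le3g/t$ equal open cells. One of them is visited with probability at most $1/2$.

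Subtract from $f_0$ a symmetric triangular peak of height $2t$ supported on that cell. The resulting function $f$ has minimum $-t$ and satisfies

$$|f(x)-f(y)|\le\min\{24g|x-y|,\,2t\}\le(24g)^\alpha(2t)^{1-\alpha}|x-y|^\alpha=|x-y|^\alpha.$$

With probability at least $1/2$, all $n$ trials on $f$ miss the cell. Hence, on this function,

$$\mathsf E\,G_n\ge\frac{nt}2=\frac n4\,(24g)^{-\alpha/(1-\alpha)}.$$

Since $\mathcal H_1\subset\mathcal H_{\alpha'}$, we may take $g=O(n^{\theta(\alpha')})$ for any $\alpha'\in(0,1]$. This gives

$$\theta(\alpha)\ge1-\frac{\theta(\alpha')\,\alpha}{1-\alpha}.$$

The choice $\alpha'=1$ shows that $\theta(\alpha)\ge1-\gamma\alpha/(1-\alpha)$. Choosing $\alpha$ so small that $\theta_\gamma(\alpha)=1-\gamma\alpha/(1-\alpha)$ shows that $\theta(\alpha')\ge\gamma$ for every $\alpha'$. Thus $\theta=\theta_\gamma$. □

REMARK 3. The lower bounds are worst-case statements, and the unfavourable function depends on $n$. For a particular function $E_n$ may stay bounded. The $o(1)$ terms supplied by our proofs decrease very slowly, so (3) and (12) are the estimates to use for a given $n$.

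We finish with two analytical examples.

EXAMPLE 1. We show that Algorithm A does not satisfy (4), even if its convergence condition holds from the start. While the observed values differ by at most ε, its working constant equals its parameter $\nu$. It subdivides an interval with the largest characteristic

$$\nu h+\frac{(z-z')^2}{\nu h+\varepsilon}-2(z+z'),$$

where $h$ is the length of the interval and $z,z'$ are the endpoint values. When $z=z'$, the new point is the midpoint.

Put $\tau=\min\{\varepsilon,\nu/8\}$ and $n=2^{m+1}+1$, where $m\ge1$. Let $f$ have narrow triangular peaks of height $\tau$ at the odd multiples of $2^{-m-1}$ in $[0,1/2]$. Let it also have one triangular well of depth ε in $[3/4,1]$, containing no multiple of $2^{-m-1}$, and vanish elsewhere. Then $0<l(\varepsilon)\le4\tau\le\nu/2$.

Algorithm A first fills the grid of step $2^{-m}$, seeing only zeros. It then tries all midpoints of this grid, since each half of a cell has a smaller characteristic than an undivided cell. Therefore $E_n=\tau(n-1)/4$. On the same function, Algorithm B with $L=\nu$ has $E_n\le\nu\Lambda(n)$.

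EXAMPLE 2. The first test function of [Zabotin, Chernyshevskij, 2019] is a minimum of three functions of the form $\sqrt{|x-a_i|}+b_i$ on $[-5,5]$. After rescaling to $[0,1]$, it satisfies $|f(x)-f(y)|\le\sqrt{10|x-y|}$, so $\varepsilon_f(L)\le5/(2L)$. By (19), Algorithm C with $\gamma=1/2$ has mean error $G_n/n=O(n^{-1/2})$, without being given ε or $l(\varepsilon)$.

## References

- *Bouttier C., Cesari T., Ducoffe M., Gerchinovitz S.* Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization // arXiv:2002.02390. — 2020.
- *Dütting P., Guruganesh G., Schneider J., Wang J. R.* Optimal no-regret learning for one-sided Lipschitz functions // Proc. 40th International Conference on Machine Learning. — 2023.
- *Gokcesu K., Gokcesu H.* Cumulative regret analysis of the Piyavskii–Shubert algorithm and its variants for global optimization // Proc. AAAI Conference on Artificial Intelligence. — 2024. — Vol. 38.
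- *Hadiji H.* Polynomial cost of adaptation for X-armed bandits // Advances in Neural Information Processing Systems. — 2019. — Vol. 32.
- *Kleinberg R., Leighton T.* The value of knowing a demand curve: bounds on regret for online posted-price auctions // Proc. 44th IEEE Symposium on Foundations of Computer Science. — 2003. — P. 594–605.
- *Locatelli A., Carpentier A.* Adaptivity to smoothness in X-armed bandits // Proc. 31st Conference on Learning Theory. — 2018.
- *Munos R.* Optimistic optimization of a deterministic function without the knowledge of its smoothness // Advances in Neural Information Processing Systems. — 2011. — Vol. 24.
- *Ozaki Y., Liu C.* Cumulative regret analysis of the Piyavskii–Shubert algorithm in Lipschitz bandits // arXiv:2611.40477. — 2026.
- *Piyavskij S. A.* An algorithm for finding the absolute extremum of a function // USSR Comput. Math. Math. Phys. — 1972. — Vol. 12, No. 4. — P. 57–67.
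- *Shubert B.* A sequential method seeking the global maximum of a function // SIAM J. Numer. Anal. — 1972. — Vol. 9. — P. 379–388.
- *Strongin R. G.* Numerical methods in multiextremal problems. — Moscow: Nauka, 1978 (in Russian).
- *Vanderbei R. J.* Extension of Piyavskii's algorithm to continuous global optimization // Journal of Global Optimization. — 1999. — Vol. 14. — P. 205–216.
- *Yevtushenko Yu. G.* Numerical methods for finding global extrema (case of a non-uniform mesh) // USSR Comput. Math. Math. Phys. — 1971. — Vol. 11, No. 6.
- *Zabotin V. I., Chernyshevskij P. A.* Extension of Strongin's global optimization algorithm to a function continuous on a compact interval // Computer Research and Modeling. — 2019. — Vol. 11, No. 6. — P. 1111–1119.
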